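\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\def\R{\mathbb R}
\def\Q{\mathbb Q}
\def\prob{\mathbb P}
\def\one{\mathbf 1}
\def\cC{\mathcal C}
\def\cL{\mathcal L}
\def\cE{\mathcal E}
\def\bR{\bar R}
\def\dn{{\downarrow}}

\title{Exactly Solvable Hop Counts along the Corners\\ of a Polygonal Detection Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Range-free localization algorithms use the number of hops between two sensors
in place of their distance. We determine the law of this number for Poisson
sensors of intensity $n$ in the plane under three assumptions: the detection
region is a centrally symmetric convex polygon of radius
$R\ge C\log n/\sqrt n$, links do not fail, and the two endpoints are aligned
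with a vertex of the polygon to within an angle $c/\log n$. Up to an error
$n^{-10}$, the distribution function is an explicit Toeplitz determinant.
The proof couples the flooding of the network to the longest increasing
subsequence problem. For $R\ll n^{-3/8}$, the fluctuations at unit distance are
Tracy--Widom, and the graph distance along a vertex direction converges to the
directed landscape. For $n^{-1/2}\log^2n\ll R\ll n^{-3/8}$, we obtain the limit
law of the diameter of the maximum-norm random geometric graph in the unit
square. Finally, for regular polygons with vertices on the coordinate axes, we
find up to a constant factor the least worst-case error with which sensors can
be located from their hop counts to two baselines along those axes. For a
fixed polygon and $R\to0$ it is $R+n^{-1/2}R^{-1/3}\log^{2/3}n$, which is
smallest at $R\asymp n^{-3/8}\sqrt{\log n}$.
\end{abstract}

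%==========================================================
\section{Introduction}

A sensor that cannot measure distances can still count how many times a
message was relayed before it arrived. The best-known range-free positioning
algorithms, {\sc MDS-MAP} \cite{SRZ03}, {\sc DV-hop} \cite{NN03} and
{\sc Hop-TERRAIN} \cite{SLR02}, multiply this hop count by a length and treat
the product as a distance. Karbasi and Oh \cite{KO11} proved that {\sc MDS-MAP}
and {\sc Hop-TERRAIN} locate $n$ random sensors with radio range $R$ in the unit
square with error
\begin{equation}\label{eq:KO}
O\Big(\frac{\sqrt{\log n/n}}{R}+R\Big).
\end{equation}
Their proof rests on an upper bound on the number of hops. They ask which radio
range a prescribed accuracy requires, and they point out that the fundamental
limits of localization are unknown.

Bounds on hop counts cannot settle these questions for hop-based algorithms.
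Part of the discrepancy between hop count and distance is systematic and can be
removed by calibration. The rest is random. To separate the two one needs the
distribution of the hop count. In the plane this is a first passage percolation
problem, which the networking literature has treated by approximation and
simulation.

We show that the problem has an exact solution when the detection region has a
corner and the message travels roughly towards it. The simplest example is the
random geometric graph in the maximum norm, whose detection region is
$[-R,R]^2$. Let the sensors have intensity $n$, let
$C\log n/\sqrt n\le R\le1$, and let $x\in[0,1]^2$ satisfy
$|x_1-x_2|\le c\|x\|_\infty/\log n$. Then the number of hops from $0$ to $x$
obeys
\begin{equation}\label{eq:intro}
\prob\big(h(0,x)>k\big)=e^{-s^2}\det\big[I_{i-j}(2s)\big]_{i,j=1}^{k-2}
+O(n^{-10}),\qquad s^2=n(kR-x_1)_+(kR-x_2)_+ ,
\end{equation}
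for $2\le k\le n$, where $I_j$ is the modified Bessel function. On the diagonal,
a hop is therefore worth $R-1/(2\sqrt n)$. For fixed $\lambda\in(0,1]$ and
$R\ll n^{-3/8}$,
\[
h\big(0,(\lambda,\lambda)\big)=\frac{\lambda}{R-1/(2\sqrt n)}
-\frac{\lambda^{1/3}}{(2R)^{4/3}\sqrt n}\,\chi_n ,
\]
where $\chi_n$ converges in law to the GUE Tracy--Widom distribution. The same
mechanism works at every vertex of every centrally symmetric convex polygon.
We use it to find the scaling limit of the graph distance along a vertex
direction, and the limit law of the diameter in the maximum norm.

We then return to localization. Let the detection region be a fixed regular
polygon with vertices on the axes, and let every sensor learn its hop counts to
two baselines along the axes. For $C\log n/\sqrt n\le R=o(1)$, a linear rule
locates all sensors of the unit square with error
\begin{equation}\label{eq:introloc}
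O\big(R+n^{-1/2}R^{-1/3}\log^{2/3}n\big),
\end{equation}
and no function of the two hop counts does better by more than a constant
factor. The best range is of order $n^{-3/8}\sqrt{\log n}$, and so is the
resulting error. For comparison, \eqref{eq:KO} is never of smaller order than
$(\log n/n)^{1/4}$.

These results do not contain those of \cite{KO11}, which concern the Euclidean
disc and allow random detection failures. Our polygon may have a growing number
of sides, but neither the disc itself nor random failures are covered.

%==========================================================
\section{Related work}

The hop count distribution is known exactly on the line \cite{AJP}. In the
plane, hop count statistics are studied in \cite{DRHZ06,MZA10}. The recursion of
\cite{MZA10} is exact for one and two hops and approximate beyond that.
Simulations of hop counts appear in \cite{LKV26}, and simulations of the
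Euclidean length of shortest paths, a different quantity, in \cite{KBD19}.

Rigorous work on random geometric graphs has produced inequalities. Ellis,
Martin and Yan \cite{EMY07} found the diameter to first order for all $\ell_p$
norms. For the disc, the ratio between $Rh$ and the distance was bounded more
sharply in \cite{DMPP16,DDHM22}. Arias-Castro et al.\ \cite{ACPV} analyse hop
counts as distance estimators, and prove a minimax lower bound using
deterministic configurations on a line. Dani et al.\ \cite{DDHM22} obtain better
position estimates by also counting common neighbours. Our lower bound concerns
rules that see hop counts only, and says nothing about algorithms that read the
whole graph. We know of no earlier limit law for the fluctuations of the graph
distance or the diameter of a planar random geometric graph.

Our results rest on the theory of longest increasing subsequences
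\cite{Ges90,Sep98,BDJ99,BR01,DV21}. Two earlier works are close to our method.
Basdevant and Gerin \cite{BG19} study increasing paths whose steps must
\emph{exceed} a fixed vector. They reduce this problem to the classical one by
translating the $k$-th Hammersley line by $k$ times that vector, and we borrow
this translation. Here steps are bounded \emph{above}, their number is
minimized, and the graph is undirected. A translated chain therefore need not
consist of sensors, and its steps need not be links. Both points require proof.
Basdevant, Enriquez and Gerin \cite{BEG13} compare distances in highly
supercritical lattice percolation with an exclusion process, and obtain the
first-order stretch.

The directed landscape was constructed in \cite{DOV22}, and we identify it
through the characterization of Dauvergne and Zhang \cite{DZ26}. Remark~1.6 of
\cite{DZ26} reports machine-generated preprints of December 2026 that announce
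this limit for first and last passage percolation with general weights and for
several other models. We know them only through that report and use none of
them. Geometric graphs of growing degree are not among the models it names, and
a scaling limit alone does not give a finite-size formula such as
\eqref{eq:intro}.

Section~\ref{sec:model} defines the model, and Section~\ref{sec:alg} describes
the algorithm. The results are stated in Section~\ref{sec:main} and proved in
Section~\ref{sec:proofs}. The Appendix states the known theorems that we use.

%==========================================================
\section{Model definition}\label{sec:model}

Let $n$ be a large integer and $\tau=\log n$. The sensors form a Poisson process
$\Pi$ of intensity $n$ in $\R^2$, so that the unit square holds about $n$ of
them. The \emph{detection region} is a compact convex set $K=-K$. Two sensors
are linked when their difference lies in $K$.

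For any points $a,b$ of the plane, the \emph{hop count} $h(a,b)$ is the least
$k\ge1$ for which there is a path $a=p_0,p_1,\dots,p_k=b$ with
$p_1,\dots,p_{k-1}\in\Pi$ and $p_j-p_{j-1}\in K$ for all $j$. For distinct
sensors this is the graph distance. For a set $S$ we put
$h(S,b)=\min_{a\in S}h(a,b)$.

A linear map with determinant $\pm n$ makes the intensity equal to one. We
assume that it can be chosen so that, in the new coordinates,
\begin{equation}\label{eq:corner}
[r-w,r]^2\subseteq K\subseteq[-r,r]^2,\qquad C_0\tau\le w\le r\le n .
\end{equation}
We call these \emph{normal coordinates}. Write $\one=(1,1)$, let $v=r\one$ be
the corner of $K$, and let $W=[-n,n]^2$. The directions that we can treat form
the cone
\begin{equation}\label{eq:cone}
\cC=\big\{z\in[0,\infty)^2:\ |z_1-z_2|\le\varepsilon\|z\|_\infty\big\},
\qquad \varepsilon=\frac{c_0w}{r\tau}.
\end{equation}
Here $C_0$ is a large and $c_0$ a small absolute constant. We have three
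examples in mind, all with $R\le1$.

{\bf Square.} For $K=[-R,R]^2$, multiplication by $\sqrt n$ gives
$w=r=R\sqrt n$ and $\varepsilon=c_0/\tau$.

{\bf Fixed polygon.} Let $K$ be $R$ times a fixed centrally symmetric convex
polygon. At any vertex, map the two edge directions to the axes and the vertex
to the diagonal. Then $w\asymp r\asymp R\sqrt n$. So \eqref{eq:corner} holds
when $R\sqrt n/\tau$ exceeds a constant depending on the polygon.

{\bf Regular polygon.} Let $m$ be a multiple of $4$, and let $K$ be the regular
$m$-gon of circumradius $R$ with a vertex at $(R,0)$. Put $\theta=\pi/m$ and
\begin{equation}\label{eq:xi}
\xi=\sqrt{2\tan\theta/n},\qquad
(x,y)\mapsto \xi^{-1}(x+y\tan\theta,\ x-y\tan\theta).
\end{equation}
This map sends $(R,0)$ to $v$, with $r=R/\xi$. It sends the two adjacent
vertices to $v-(4r\sin^2\theta,0)$ and $v-(0,4r\sin^2\theta)$. We may therefore
take $w=2r\sin^2\theta$, and \eqref{eq:corner} holds if $nR^2\ge Cm^3\tau^2$.

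We write $u\le a$ for the coordinatewise order, $[u,a]=\{z:u\le z\le a\}$, and
$\dn A=\{z:z\le a\text{ for some }a\in A\}$. Rectangles are closed and parallel
to the axes. A \emph{chain} is a totally ordered set of points, and its length
is its cardinality. From now on $C$ and $c$ denote positive absolute constants.
``With high probability'' means with probability tending to one as $n\to\infty$.

\begin{table}[t]
\caption{Notation}
\centering
\begin{tabular}{ll|ll}
\toprule
$n$, $\tau$ & intensity and its logarithm & $h$ & hop count\\
$K$, $R$ & detection region, radio range & $\cC$ & cone around the corner direction\\
$v=r\one$ & corner in normal coordinates & $L(P)$ & length of a longest chain in $P$\\
$w$ & depth of the corner & $L_s$ & $L([0,s]^2)$ at unit intensity\\
$F_2$ & GUE Tracy--Widom distribution & $\cL$ & directed landscape\\
\bottomrule
\end{tabular}
\end{table}

%==========================================================
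\section{Algorithms}\label{sec:alg}

\subsection{Distributed Positioning from Two Baselines}

Hop counts from a source are computed by flooding, as in {\sc Hop-TERRAIN}. In
synchronous rounds, a sensor records the round in which it first hears the
message, and repeats the message once.

For the regular polygon we use two sources, the baselines
$S_1=\{0\}\times[-1,2]$ and $S_2=[-1,2]\times\{0\}$. They take the place of point
anchors, and they make both floods travel in a corner direction at every point
of the unit square.

\begin{center}
\begin{tabular}{ll}
\hline
\multicolumn{2}{l}{{\bf Algorithm:} calibrated hop counts}\\
\hline
1: & Flood from $S_1$ and from $S_2$. The sensor at $p$ obtains
     $\mathbf h(p)=(h(S_1,p),h(S_2,p))$.\\
2: & It returns $\hat p=\bR\,\mathbf h(p)$, where $\bR=R-\xi/2$.\\
\hline
\end{tabular}
\end{center}

Each sensor transmits twice.

\subsection{Stretch Factor: Hop Counts versus Increasing Chains}

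The following informal picture explains the value of $\bR$. In normal
coordinates every hop satisfies $p_j-p_{j-1}\le v$, so the points $p_j-jv$
decrease. A path with $k$ hops from $a$ to $b$ thus gives a chain of $k-1$ points
in the rectangle $[b-kv,a]$. These points come from different translates of
$\Pi$, but we will show that they can be treated as points of a single Poisson
process. A rectangle of area $s^2$ holds a chain of about $2s$ points. A path
with $k$ hops along the diagonal therefore falls short of $kv$ by about
$(k/2)\one$. This is a loss of $\xi/2$ per hop in the original coordinates.

For $z\in\cC$ and real $k$ we accordingly define
\begin{equation}\label{eq:sk}
s_k=\sqrt{(kr-z_1)_+(kr-z_2)_+},\qquad F(k)=2s_k-k .
\end{equation}
On $[\|z\|_\infty/r,\infty)$ the function $F$ starts at a nonpositive value and
has slope at least $2r-1$. Let $\mu(z)$ be its unique zero there. Then
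$\mu(z)\le\|z\|_\infty/(r-\frac12)$, with equality on the diagonal.

%==========================================================
\section{Main results}\label{sec:main}

\subsection{The Law of the Hop Count}

The first two theorems are stated in normal coordinates.

\begin{thm}[distribution]\label{thm:law}
Assume \eqref{eq:corner}, and let $z\in\cC\cap W$. For every integer
$2\le k\le n$,
\begin{equation}\label{eq:law}
\Big|\prob\big(h(0,z)>k\big)
-e^{-s_k^2}\det\big[I_{i-j}(2s_k)\big]_{i,j=1}^{k-2}\Big|\le n^{-10},
\end{equation}
where the empty determinant equals one. If $z$ varies with $n$ so that
$\mu=\mu(z)\to\infty$, then
\begin{equation}\label{eq:TW}
\sup_{k\in\mathbb Z}\Big|\prob\big(h(0,z)>k\big)
-F_2\Big(\frac{\mu-k}{\sigma}\Big)\Big|\to0,
\qquad \sigma=\frac{(\mu/2)^{4/3}}{r(2\mu r-z_1-z_2)} .
\end{equation}
\end{thm}

On the diagonal, $\sigma=(\mu/2)^{1/3}/(2r)$. For the square and endpoints at
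unit distance, this is of order $n^{-1/2}R^{-4/3}$. The hop count is thus
concentrated on two values when $n^{-3/8}\ll R\ll1$, and it has Tracy--Widom
fluctuations when $R\ll n^{-3/8}$. In the latter regime we also obtain the joint
law for all pairs of endpoints in the scaling window. Let
$\R^4_\uparrow=\{(x,s;y,t):s<t\}$.

\begin{thm}[scaling limit]\label{thm:DL}
Assume \eqref{eq:corner}, and let $T=T_n$ satisfy $T/r^3\to\infty$ and
$rT/n\to0$. Put $Z(x,t)=(2r-1)tT\,\one+xT^{2/3}(1,-1)$. Then
\[
\cL_n(x,s;y,t)=\frac{2r-1}{T^{1/3}}\Big(2(t-s)T-h\big(Z(x,s),Z(y,t)\big)\Big)
\]
converges in law to the directed landscape $\cL$, uniformly on compact subsets
of $\R^4_\uparrow$.
\end{thm}

The diameter involves pairs of sensors in all directions, but in the maximum
norm it is determined by the two diagonals.

\begin{thm}[diameter]\label{thm:diam}
Let $G_n$ be the graph on the sensors in $[0,1]^2$ with $K=[-R,R]^2$, where
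$n^{-1/2}\log^2n\ll R\ll n^{-3/8}$. Then
\[
(2R)^{4/3}\sqrt n\,\Big({\rm diam}(G_n)-\frac1{R-1/(2\sqrt n)}\Big)
\]
converges in law to $-\min(\chi,\chi')$, where $\chi$ and $\chi'$ are
independent with distribution function $F_2$.
\end{thm}

\subsection{The Accuracy of Hop-Based Localization}

\begin{thm}[optimal error]\label{thm:loc}
Let $K$ be the regular $m$-gon of Section~\ref{sec:model}, where $m$ may depend
on $n$. Assume $R\to0$ and $nR^2\ge Cm^3\log^2n$, and put
\[
\cE=R+\xi R^{-1/3}\log^{2/3}n .
\]
\begin{enumerate}
\item[(a)] With probability at least $1-2n^{-10}$, every sensor $p\in[0,1]^2$
satisfies $\|\hat p-p\|\le C\cE$.
\item[(b)] For every function $f:\mathbb Z^2\to\R^2$, which may depend on $n$,
$R$ and $m$, with high probability some sensor $p\in[0,1]^2$ satisfies
$\|f(\mathbf h(p))-p\|\ge c\,\cE$.
\end{enumerate}
\end{thm}

\begin{remark}
For fixed $m$, $\cE$ has the order \eqref{eq:introloc}. For the largest admissible
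$m$, which is of order $(nR^2/\log^2n)^{1/3}$, we get
$\cE\asymp R+(nR)^{-2/3}\log n$. This is smallest at
$R\asymp n^{-2/5}\log^{3/5}n$. At that range the polygon fills all but a
polynomially small fraction of the disc.
\end{remark}

%==========================================================
\section{Proof of the Main Theorems}\label{sec:proofs}

We use normal coordinates unless we say otherwise.

\subsection{Proof of Theorem \ref{thm:law}}

Call a locally finite point set \emph{regular} if no two of its points share a
coordinate and every rectangle $P\subseteq[-n^3,n^3]^2$, of area $s^2$ say,
satisfies
\begin{equation}\label{eq:reg}
|L(P)-2s|\le\psi(s),\qquad \psi(s)=C_1\big(s^{1/3}\tau^{2/3}+\tau\big).
\end{equation}
For a suitable absolute constant $C_1$, a Poisson process of unit intensity is
regular with probability at least $1-n^{-10}$. To see this, apply
\eqref{eq:tail} with $t=35\tau$ to the $O(n^{24})$ rectangles with corners on the
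grid of mesh $n^{-3}$. Every other rectangle lies between two of these whose
areas differ by $O(1)$, the inner one being possibly empty.

In a regular set, $L(P)\le C\max(s,\tau)$ always, and $L(P)\ge s$ once
$s\ge C\tau$. We take $C_0$ so large that the last bound applies when $s\ge w/4$.

Let $g$ be defined like $h$, with the condition $p_j-p_{j-1}\in K$ relaxed to
$p_j-p_{j-1}\le v$. Thus $g\le h$. Given a compact set $S\subseteq W$, call
$b\in W$ \emph{admissible} if one of the following holds:
\begin{enumerate}
\item[(i)] $b-a\in\cC$ for all $a\in S$;
\item[(ii)] $S$ is a segment parallel to $(1,-1)$, and $b=a_0+\lambda\one$ with
$a_0\in S$ and $\lambda\ge0$.
\end{enumerate}
All four theorems rest on the next lemma, which is proved in
Section~\ref{sec:coupling}.

\begin{lemma}[hop counts are chain lengths]\label{lem:key}
Assume \eqref{eq:corner}, and let $S\subseteq W$ be nonempty and compact. On an
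extension of the probability space there is a Poisson process $\Pi^*$ of unit
intensity with the following property. Let
\[
\ell(u)=\max\big\{L([u,a]):a\in S,\ a\ge u\big\},
\]
where chains are taken in $\Pi^*$ and $\max\emptyset=-\infty$. If $\Pi^*$ is
regular, then every admissible $b$ satisfies $h(S,b)=g(S,b)\le n$, and
\begin{equation}\label{eq:key}
h(S,b)\le k\iff \ell(b-kv)\ge k-1,\qquad 1\le k\le n .
\end{equation}
If moreover $S=\{a\}$, $z=b-a$ and $k=h(a,b)$, then some shortest path satisfies,
for $1\le j<k$,
\begin{equation}\label{eq:path}
p_j-jv\in[b-kv,a],\qquad p_j-p_{j-1}\in v-[0,\delta]^2,\qquad p_j\le b+\delta\one,
\end{equation}
where $\delta=C_2\tau(1+|z_1-z_2|/k)\le w/2$ and $C_2$ is an absolute constant.
\end{lemma}

Take $S=\{0\}$. For $k\ge2$, the event $\ell(z-kv)\le k-2$ has probability
$\prob(L_{s_k}\le k-2)$. So \eqref{eq:law} follows from \eqref{eq:key} and
Gessel's formula \eqref{eq:gessel}.

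To prove \eqref{eq:TW}, put $A=\mu r-z_1$ and $B=\mu r-z_2$, so that
$AB=(\mu/2)^2$. Let $k=\mu-x\sigma$ with $|x|\le X$ for a fixed $X$. Passing from
$\mu$ to $k$ changes both $A$ and $B$ by
\[
r|x|\sigma=\frac{|x|(\mu/2)^{4/3}}{A+B}\le|x|(\mu/2)^{-2/3}\min(A,B).
\]
Taylor expansion gives $2s_k=\mu-x(\mu/2)^{1/3}+O(\mu^{-1/3})$. Also
$k=\mu+o(\mu^{1/3})$, since $\sigma\le\mu^{1/3}/r$. Hence
$(k-2-2s_k)/s_k^{1/3}=x+o(1)$, and \eqref{eq:BDJ} proves the claim uniformly for
$|x|\le X$.

For $|x|>X$ and $2\le k\le n$ with $s_k>0$, the monotonicity of $F$ gives
$|F(k)|\ge(X-o(1))(\mu/2)^{1/3}$. We also have $s_k\le\mu+|F(k)|$. By
\eqref{eq:tail}, the probability that $|L_{s_k}-2s_k|\ge|F(k)|/2$ is uniformly
small when $X$ is large. So $\prob(L_{s_k}\le k-2)$ is close to $1$ for $x>X$,
as it is when $s_k=0$, and close to $0$ for $x<-X$. The remaining values of $k$
follow by monotonicity. This proves Theorem~\ref{thm:law}.

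We record two consequences of regularity for later use.

\begin{coro}\label{cor:conc}
Suppose that $\Pi^*$ in Lemma~\ref{lem:key} is regular. Let $b$ be admissible,
with either $S=\{a\}$ and $z=b-a$, or $S$ as in (ii) and $z=\lambda\one$. Then
\begin{equation}\label{eq:conc}
|h(S,b)-\mu(z)|\le1+C\psi(\mu(z))/r .
\end{equation}
If $\Pi$ is regular, then for all $a,b,b'\in W$,
\begin{equation}\label{eq:tri}
h(a,b')\le h(a,b)+h(b,b')+2 .
\end{equation}
\end{coro}

\begin{IEEEproof}
In both cases $\ell(b-kv)=-\infty$ if $kr<\|z\|_\infty$, and
$|\ell(b-kv)-2s_k|\le\psi(s_k)$ otherwise. For the segment, this holds because
the square has the largest area among rectangles of a given perimeter. Let
$\Psi=C\psi(\mu)$ with $C$ large. If $k\ge\mu+\Psi/r$, then $F(k)\ge\Psi$ and
$s_k\le\mu+F(k)$. So $\psi(s_k)\le\psi(\mu)+\psi(F(k))\le F(k)$, and
$\ell(b-kv)\ge k$. If $k\le\mu-\Psi/r$, then
$\ell(b-kv)\le k-\Psi+\psi(\mu)<k-1$. Now \eqref{eq:key} gives \eqref{eq:conc}.

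For \eqref{eq:tri}, concatenate two shortest paths, and let $p$ and $p'$ be the
neighbours of $b$ on the resulting path. The set $K/4$ contains a square of side
$w/4$. Its translates by $(p+b)/2$, $b$ and $(b+p')/2$ therefore each contain a
sensor. By convexity and symmetry of $K$, these three sensors can replace $b$.
\end{IEEEproof}

%----------------------------------------------------------
\subsection{Proof of Theorem \ref{thm:DL}}

The process $\Pi^*$ depends on the source, so Lemma~\ref{lem:key} does not give
the joint law of hop counts from different sources. We verify instead the three
conditions of Dauvergne and Zhang stated in the Appendix. On a compact subset of
$\R^4_\uparrow$, the vector $z=Z(y,t)-Z(x,s)$ has
$|z_1-z_2|/\|z\|_\infty=O(T^{-1/3}/r)=o(\varepsilon)$. It therefore lies in $\cC$,
and it remains there after a shift of size $O(T^{1/3})$.

{\bf Marginals.} By stationarity we may start at time $0$. Fix finitely many
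real numbers $x_i$ and $f_i$, and let $S$ consist of the points
$a_i=Z(x_i,0)+\frac12f_iT^{1/3}\one$. For an integer $k=2tT+j$ with
$j=O(T^{1/3}/r)$,
\[
Z(y,t)-kv=-(tT+jr)\one+yT^{2/3}(1,-1).
\]
The reflection $(u_1,u_2)\mapsto(-u_2,-u_1)$ reverses the order, fixes $(1,-1)$
and preserves the law of $\Pi^*$. By \eqref{eq:DV}, in a suitable coupling,
\[
\ell\big(Z(y,t)-kv\big)-(k-1)
=(2r-1)j+T^{1/3}\Big(\max_i\big(f_i+\cL(x_i,0;y,t)\big)+o(1)\Big),
\]
locally uniformly in $y$, $t>0$ and $jrT^{-1/3}$. Since $r=o(T^{1/3})$,
\eqref{eq:key} shows that
\begin{equation}\label{eq:fp}
\frac{2r-1}{T^{1/3}}\Big(2tT-h\big(S,Z(y,t)\big)\Big)
\longrightarrow\max_i\big(f_i+\cL(x_i,0;y,t)\big)
\end{equation}
in law, locally uniformly in $y$ and $t>0$.

We next move the sources back to time $0$. Fix $b=Z(y,t)$. Let $a$ and
$a'=a+\lambda\one$, with $\lambda=|f_i|T^{1/3}/2$, be the points $a_i$ and
$Z(x_i,0)$ in increasing order. Every path from $a$ has $p_{j+1}\le a'+v$ for
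$j=\lfloor\lambda/r\rfloor$. Hence, with high probability,
\[
h(a',b)=g(a',b)\le h(a,b)-\lfloor\lambda/r\rfloor .
\]
In the other direction, Corollary~\ref{cor:conc} gives
$h(a,b)\le h(a',b)+\lambda/(r-\frac12)+3+C\psi(\lambda)/r$. Since
$\tau\le r=o(T^{1/3})$, the two bounds yield
\[
(2r-1)T^{-1/3}\big(h(a,b)-h(a',b)\big)=|f_i|+o(1).
\]
The left side of \eqref{eq:fp} therefore differs from
$\max_i(f_i+\cL_n(x_i,0;y,t))$ by $o(1)$ in probability. It follows that $\cL_n$
restricted to rational points is tight, and that every subsequential limit has
the required marginals.

{\bf Triangle inequality.} By \eqref{eq:tri}, with high probability,
\begin{equation}\label{eq:revtri}
\cL_n(o;q)\ge\cL_n(o;p)+\cL_n(p;q)-4rT^{-1/3}
\end{equation}
for all time-ordered $o,p,q$ in a given bounded set. The last term tends to zero.

{\bf Independent increments.} Let $a=Z(x,s)$ and $b=Z(y,t)$. By \eqref{eq:tri},
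$|h(a,b)-h(a,b-v)|\le3$. By \eqref{eq:path}, the relays of some shortest path from
$a$ to $b-v$ lie in the open strip $Z(\R\times(s,t))$. So, with high probability,
$\cL_n(x,s;y,t)$ is within $o(1)$ of a function of the sensors in that strip.
Disjoint strips are independent.

We conclude that $\cL_n\to\cL$ in law, jointly at all rational points.

{\bf Uniformity.} For a fixed rational point $o$, \eqref{eq:fp} shows that
$\cL_n(o;\cdot)$ converges locally uniformly to a continuous limit. The symmetry
$z\mapsto-z$ gives the same for $\cL_n(\cdot;o)$. These countably many functions
therefore converge jointly to the restrictions of a single landscape $\cL$.

Let $(p;q)$ range over a compact set, and let $\eta>0$ be small. From a finite
rational grid choose $o$ earlier than $p$ and $o'$ later than $p$, with time
offsets in $[\eta,2\eta]$ and space offsets at most $\eta$. By \eqref{eq:revtri},
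\[
\cL_n(p;o')+\cL_n(o';q)-4rT^{-1/3}\le\cL_n(p;q)
\le\cL_n(o;q)-\cL_n(o;p)+4rT^{-1/3}.
\]
Both bounds converge uniformly as $n\to\infty$. By the continuity of $\cL$ and
\eqref{eq:shape}, both limits tend to $\cL(p;q)$ uniformly as $\eta\to0$. This
proves Theorem~\ref{thm:DL}.

%----------------------------------------------------------
\subsection{Proof of Theorem \ref{thm:diam}}

The unit square becomes $Q=[0,\Lambda]^2$ with $\Lambda=\sqrt n$. We have
$w=r\gg\tau^2$ and $\varepsilon=c_0/\tau$. Put $\mu=\Lambda/(r-\frac12)$ and
$\sigma=(\mu/2)^{1/3}/(2r)$. Then $\sigma\sim(2R)^{-4/3}n^{-1/2}\to\infty$, and in
particular $r\ll\mu^{1/3}$.

Let $h_1=h(0,\Lambda\one)$, and let $h_2$ be the hop count between the other two
corners of $Q$. By Theorem~\ref{thm:law}, each $(\mu-h_i)/\sigma$ converges in law
to $F_2$.

The identity $h(a,b)=g(a,b)$ and the conclusions \eqref{eq:path} and
\eqref{eq:conc} concern $\Pi$ alone, and they are unaffected when a sensor is
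added at $a$. By the Mecke formula, with high probability they hold for all
sensors $a\in Q$ and all $b\in Q\cap(a+\cC)$. The same is true after a reflection
of $Q$. We work on these events, with $\Pi$ regular.

{\bf Reduction to the diagonals.} We claim that
$|{\rm diam}(G_n)-\max(h_1,h_2)|\le2$ with high probability. Each corner is within
one hop of a sensor in $Q$, which gives the lower bound. For the upper bound,
take sensors $a,b\in Q$. By symmetry we may assume $z=b-a\ge0$.

Suppose $z\in\cC$. Since $a\ge0$ and $b\le\Lambda\one$, the relays of a path from
$0$ to $\Lambda\one$ also form a relaxed path from $a$ to $b$. So
$k=h(a,b)=g(a,b)\le h_1$. If $k\ge2$, then \eqref{eq:path} and $\delta\le r/2$ show
that $p_0,\dots,p_{k-2}$ lie in $[a,b]\subseteq Q$. We have
$\|b-p_{k-2}\|_\infty\le2r$, and every square of side $r/4$ in $Q$ contains a
sensor. So four more hops inside $Q$ reach $b$, and the distance in $G_n$ is at
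most $h_1+2$.

Suppose $z\notin\cC$, say $z_2\le(1-\varepsilon)z_1$. Let
$k=\lceil\Lambda/(r-\frac14)\rceil$, so that
$z/k\le(r-\frac14,(1-\varepsilon)r)$. A rectangle with sides $\frac18$ and
$\varepsilon r/2$ has area $\gg\tau$. By a union bound over a grid, with high
probability every such rectangle in $Q$ contains a sensor. For $0<j<k$ choose a
sensor of $Q$ whose two coordinates are within $\frac18$ and $\varepsilon r/2$ of
those of $a+jz/k$. This gives a path with at most $k$ hops. Since
$\mu-k\ge\Lambda/(4r^2)-1\gg\sigma$, we have $k\le h_1$ with high probability.
The claim follows.

{\bf Asymptotic independence.} By \eqref{eq:conc}, $h_1r-\Lambda\le\mu$. By
\eqref{eq:path}, a shortest path for $h_1$ then stays in the strip
$|z_1-z_2|\le\mu$. Likewise, a shortest path for $h_2$ stays in the strip
$|z_1+z_2-\Lambda|\le\mu$. The two strips meet inside the square $Q_0$ of side
$2\mu$ at the centre of $Q$. Resample the sensors in $Q_0$, and use a prime for
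hop counts in the new network. With high probability, $h_1'$ equals the hop count
using only the new network in the first strip, and $h_2$ equals the hop count
using only the old network in the second strip. These two restricted counts are
independent. It remains to show that $h_1'-h_1=o(\sigma)$.

On the path \eqref{eq:path} for $h_1$, let $p$ be the last vertex with coordinate
sum below $\Lambda-2\mu$, and $q$ the first with coordinate sum above
$\Lambda+2\mu$. The parts of the path up to $p$ and from $q$ on survive the
resampling. The vector $q-p$ is a sum of steps in $v-[0,C_2\tau]^2$, so it lies in
$\cC$ because $\tau/r\ll\varepsilon$. Also $\mu(q-p)=O(\mu/r)$. Applying
\eqref{eq:conc} in both networks,
\[
h_1'-h_1\le h'(p,q)-h(p,q)\le2+\frac Cr\Big(\mu^{1/3}(\tau^2/r)^{1/3}+\tau\Big)
=o(\sigma).
\]
Exchanging the two networks gives the reverse bound. This proves
Theorem~\ref{thm:diam}.

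%----------------------------------------------------------
\subsection{Proof of Theorem \ref{thm:loc}}

In this proof $(x,y)$ denotes original coordinates. Put $N=1/R$ and
$\Delta=N^{1/3}\tau^{2/3}$, so that $\cE=R+\xi\Delta$. Since $\xi\tau\le R$, we
have $\cE\to0$. The map \eqref{eq:xi} sends $[-1,2]^2$ into $W$, and it makes every
point of the unit square admissible for $S_1$, with $\lambda=x/\xi$. Here
$\mu(\lambda\one)=x/\bR$. So \eqref{eq:conc} gives
\begin{equation}\label{eq:upper}
\big|\bR\,h(S_1,(x,y))-x\big|\le C\cE\qquad\text{for all }(x,y)\in[0,1]^2
\end{equation}
with probability at least $1-n^{-10}$. The same holds for $S_2$, and (a) follows.

For (b) we need the following lemma, which is proved in Section~\ref{sec:chain}.

\begin{lemma}[shape of longest chains]\label{lem:chain}
In a regular set, consider a longest chain in a rectangle
$P\subseteq[-n^3,n^3]^2$ with sides $A\ge B$, where $s=\sqrt{AB}\ge\tau$. Add the
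least and the greatest corner of $P$ to the chain. Then consecutive points
differ by at most $C\tau A/s$ in each coordinate. If $P$ is a square, the chain
stays within distance $Cs^{2/3}\tau^{1/3}$ of its diagonal.
\end{lemma}

We assume throughout that every square of side $R/20$ in $[0,1]^2$ contains a
sensor. This holds with high probability.

{\bf Step 1: every central pair of hop counts occurs.} Let $k_1,k_2$ be integers
with $k_1\bR,k_2\bR\in[\frac14,\frac34]$. By \eqref{eq:key}, the set
$\{h(S_1,\cdot)\le k\}$ agrees on the unit square with
$\{b:\ell(b-kv)\ge k-1\}$, which is closed and decreasing in normal coordinates.
For $k\in\{k_1-1,k_1\}$ it therefore has the form $\{x\le X_k(y)\}$, where $X_k$ is
Lipschitz with constant $\tan\theta\le1$ and $|X_k-k\bR|\le C\cE$.

By regularity, a square of side $r/2$ holds a chain of three points. Hence
\begin{equation}\label{eq:mono}
\ell(u-v/2)\ge\ell(u)+2\qquad\text{whenever }\|u\|_\infty\le4n^2 .
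\end{equation}
This implies $X_{k_1}\ge X_{k_1-1}+R/2$. Define $Y_k(x)$ from $S_2$ in the same
way.

The continuous map $y\mapsto Y_{k_2}(X_{k_1}(y)-R/4)-R/4$ sends $[0,1]$ into
itself, so it has a fixed point $y_0$. Let $x_0=X_{k_1}(y_0)-R/4$. By the
Lipschitz bounds, $\mathbf h=(k_1,k_2)$ on the square of side $R/5$ centred at
$(x_0,y_0)$. This square contains two sensors at distance at least $R/10$, so
every $f$ errs by at least $R/20$.

This proves (b) when $\xi\Delta\le\kappa R$, where $\kappa\ge1$ is a constant
chosen below. From now on let $\xi\Delta>\kappa R$. Then $\cE\le2\xi\Delta$ and
$\Delta>r\ge R\sqrt{n/2}$. It follows that $N\ge n^{1/3}$ and
$\Delta=o(N^{1/2})$.

{\bf Step 2: some sensor is reached early.} By \eqref{eq:BDJ} there is a constant
$\rho>0$ such that $\prob(L_s\ge2s+s^{1/3})\ge\rho$ for all large $s$.
Concatenating chains in $J$ squares along the diagonal gives
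\begin{equation}\label{eq:uppertail}
\prob\big(L_s\ge2s+s^{1/3}J^{2/3}\big)\ge\rho^J
\end{equation}
when $s/J$ is large. Take $J=\lfloor c\tau\rfloor$ with $c$ so small that
$\rho^J\ge n^{-1/20}$. Let $k=\lfloor1/(2\bR)\rfloor$ and $s=k/2-c_1\Delta$, so
that $s\sim N/4$. For a small absolute constant $c_1\in(0,1)$,
\eqref{eq:uppertail} gives $\prob(L_s\ge k)\ge n^{-1/20}$.

Let $a_0$ be the point $(0,\frac12)$ written in normal coordinates, and let
$a_j=a_0+jN^{3/4}(1,-1)$ for $0\le j\le N^{1/4}$. These points lie on $S_1$ at
heights $\frac12+o(1)$, because $N\xi/\tan\theta=1/(r\tan\theta)\le2/w$. Consider
the event that $\Pi^*$ has a chain of length $k$ in $[a_j-s\one,a_j]$ that stays
within distance $N^{3/4}/2$ of the diagonal of this square. These events are
independent. By Lemma~\ref{lem:chain}, each has probability at least
$n^{-1/20}-n^{-10}$. There are at least $n^{1/12}$ of them, so with high
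probability one occurs.

For that $j$, \eqref{eq:key} shows that the point $a_j+(kr-s)\one$ has hop count
at most $k$. Its abscissa is $k\bR+c_1\xi\Delta$. By the Lipschitz bound, some
sensor within distance $R$ of it also has hop count at most $k$. Choose
$\kappa=4/c_1$. With high probability, then, there is a sensor $(x,y)$ within
$o(1)$ of $(\frac12,\frac12)$ whose hop counts $(k_1,k_2)$ satisfy
\begin{equation}\label{eq:early}
x\ge k_1\bR+\tfrac34c_1\xi\Delta .
\end{equation}

{\bf Step 3: comparison with an independent network.} Condition on the first
network, and take a second, independent one, with its own function $\ell$. By
Step~1, with high probability it contains a sensor $(x',y')$ with the same hop
counts $(k_1,k_2)$. By \eqref{eq:upper}, this sensor is within $C\xi\Delta$ of
$\bR(k_1,k_2)$. Let $b'$ be its position in normal coordinates, and put
\[
u'=b'-k_1v,\qquad s'=k_1r-x'/\xi=k_1/2+O(\Delta).
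\]
Then $\ell(u')\ge k_1-1$.

Let $a$ be the point of $S_1$ at height $k_2\bR$. Put $s_0=k_1/2+N^{2/3}$ and
$u_0=a-s_0\one$. The rectangle $[u_0,u']$ has sides $s_0-s'+\eta$ and
$s_0-s'-\eta$, where $\eta=O(\Delta)$ and $s_0-s'\sim N^{2/3}$. By regularity it
holds a chain of length $2(s_0-s')-o(\Delta)$. Therefore
\[
\ell(u_0)\ge k_1+2(s_0-s')-o(\Delta).
\]
The point $u_0$ does not depend on the second network. So \eqref{eq:BR} gives
$\ell(u_0)\le2s_0+o(\Delta)$ with high probability. Hence
$s'\ge k_1/2-o(\Delta)$, which means $x'\le k_1\bR+o(\xi\Delta)$.

Together with \eqref{eq:early}, this gives $x-x'\ge c_1\xi\Delta/2\ge c_1\cE/4$.
The function $f$ assigns the same position to both sensors, so it errs by at
least $c_1\cE/8$ in one of the two networks. If $\pi_n$ is the probability that
all errors in one network are below $c_1\cE/8$, we have shown that $\pi_n^2\to0$.
This proves Theorem~\ref{thm:loc}.

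%----------------------------------------------------------
\subsection{Proof of Lemma \ref{lem:chain}}\label{sec:chain}

We use the curvature argument for transversal fluctuations \cite{Joh00}, and
iterate it over dyadic scales down to scale $\tau$. Rescaling the axes in an
area-preserving way keeps \eqref{eq:reg} valid for all subrectangles of $P$. It
therefore suffices to treat $P=[0,s]^2$.

Join the points of the chain and the two corners by segments. Parametrize the
resulting curve as $\Gamma(t)$, $0\le t\le s$, so that its coordinates sum to $2t$.
For an interval $I=[t,t']$ let $P_I=[\Gamma(t),\Gamma(t')]$. The sides of $P_I$ are
$|I|(1+\beta_I)$ and $|I|(1-\beta_I)$ for some $\beta_I\in[-1,1]$, and
$\beta_{[0,s]}=0$. The part of the chain in $P_I$ is a longest chain in $P_I$,
since otherwise we could replace it by a longer one.

If $I'$ and $I''$ are the halves of $I$, it follows that
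$L(P_I)\le L(P_{I'})+L(P_{I''})$. We have $\beta_{I'}=\beta_I+\zeta$ and
$\beta_{I''}=\beta_I-\zeta$ for some $\zeta$. Let $\phi(\beta)=\sqrt{1-\beta^2}$.
Since $\phi(\beta)+\beta^2/2$ is concave, \eqref{eq:reg} gives
\[
|I|\zeta^2\le|I|\big(2\phi(\beta_I)-\phi(\beta_I+\zeta)-\phi(\beta_I-\zeta)\big)
\le3\psi(|I|).
\]
Thus $|\zeta|\le C(\tau/|I|)^{1/3}$ whenever $|I|\ge\tau$.

Let $C_3$ be a large constant. If $s<2C_3\tau$, both claims are trivial.
Otherwise, halve $[0,s]$ repeatedly until the pieces have length in
$[C_3\tau,2C_3\tau)$. Summing a geometric series shows that each final piece has
$|\beta_I|\le CC_3^{-1/3}\le\frac12$. Its rectangle has area at least
$\frac34C_3^2\tau^2$, so it contains a point of the chain. Consecutive points
therefore differ by at most $8C_3\tau$ in each coordinate.

Halving $I$ moves the piecewise linear interpolation of $\Gamma$ by at most
$|I||\zeta|\le C|I|^{2/3}\tau^{1/3}$. Summing over the scales, and adding $O(\tau)$
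for the final pieces, gives the second claim.

%----------------------------------------------------------
\subsection{Proof of the Identity for the Number of Hops}\label{sec:coupling}

We now prove Lemma~\ref{lem:key}. The construction runs the relaxed flooding.
Wherever the flood meets ground that it has already examined, we supply
fictitious sensors. This makes the process exactly solvable. We then show that
an optimal path uses no fictitious sensor and no step outside $K$.

{\bf Construction of $\Pi^*$.} Let $\Pi_1,\Pi_2,\dots$ be independent Poisson
processes of unit intensity, independent of $\Pi$. Start from $U_0=\emptyset$ and
$D_1=\dn S+v$, and define for $k\ge1$
\[
\Xi_k=\big(\Pi\cap(D_k\setminus U_{k-1})\big)\cup\big(\Pi_k\cap D_k\cap U_{k-1}\big),
\qquad U_k=U_{k-1}\cup D_k,\qquad D_{k+1}=\dn\Xi_k+v .
\]
The first $k-1$ stages determine $D_k$, and they examine $\Pi$ only in $U_{k-1}$.
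Given these stages, $\Xi_k$ is therefore a Poisson process of unit intensity on
$D_k$.

Let $M_0=S$, and let $M_k$ be the set of maximal points of $\Xi_k-kv$. Since $S$
is bounded, each point of $\Xi_k$ has finitely many points above it. Hence
$D_{k+1}-(k+1)v=\dn M_k$. So $(M_k)$ is a Markov chain in which $M_k$ is the set
of maximal points of a fresh Poisson process on $\dn M_{k-1}$.

The same Markov chain arises when one repeatedly removes the maximal points
from a single Poisson process on $\dn S$. Indeed, given the set $M$ of maximal
points of a Poisson process, the other points form a Poisson process on $\dn M$.
This is the usual Markov property of Hammersley lines. In each quadrant
$\{z\ge-\lambda\one\}$, where the process is finite, it follows from the Mecke
formula. Every point is removed after finitely many rounds. Therefore
$\bigcup_{k\ge1}M_k$ is a Poisson process on $\dn S$, and $M_k$ consists of those of
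its points from which the longest chain going up has exactly $k$ points. We add
an independent Poisson process outside $\dn S$ and call the result $\Pi^*$.

We now have $\{u:\ell(u)\ge k-1\}=\dn M_{k-1}$, which is a closed set. In other
words,
\begin{equation}\label{eq:Dk}
b\in D_k\iff\ell(b-kv)\ge k-1 .
\end{equation}
Let $H(b)=\min\{k\ge1:b\in D_k\}$.

{\bf Lower bound.} Let $p_0\in S,p_1,\dots,p_k=b$ be a relaxed path. Then
$p_1\in U_1$. Suppose that the sensor $p_j$ lies in $U_j$, and let $i\le j$ be the
first index with $p_j\in D_i$. Then $p_j\in\Xi_i$, so
$p_{j+1}\in D_{i+1}\subseteq U_{j+1}$. By induction $b\in U_k$. Thus
\[
H(b)\le g(S,b)\le h(S,b).
\]

From now on $\Pi^*$ is regular and $b$ is admissible. Recall that \eqref{eq:mono}
uses only regularity. For $a\in S$, the rectangle $[b-nv,a]$ has sides at least
$n(r-2)$, so $H(b)\le n$. By \eqref{eq:mono}, the conditions in \eqref{eq:Dk} hold
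for all $k$ between $H(b)$ and $n$. It remains to build a path with $k=H(b)$ hops.

The set $K$ contains $r\one-[0,w]^2$ and, by symmetry, $(w-r)\one-[0,w]^2$. By
convexity,
\begin{equation}\label{eq:tube}
\lambda\one-[0,w]^2\subseteq K\qquad\text{for }0\le\lambda\le r .
\end{equation}
If $k=1$, then $b-a\le v$ for some $a\in S$. In case (i) the coordinates of $b-a$
are nonnegative and differ by at most $\varepsilon r\le w$. In case (ii) we get
$\lambda\le r$. In both cases \eqref{eq:tube} gives $h(S,b)=1$. Assume now that
$k\ge2$.

{\bf The candidate path.} Let $t$ be the largest number in $[0,r]$ such that
$u=b-kv+t\one$ satisfies $\ell(u)\ge k-1$. The minimality of $k$ gives $t<r$. We
have $\ell(u)=k-1$ exactly. Otherwise a chain of $k$ points would have $k-1$ points
strictly above $u$ in both coordinates, and $t$ could be increased. Choose
\[
u=q_k\le q_{k-1}\le\dots\le q_1\le q_0=a\in S,\qquad q_1,\dots,q_{k-1}\in\Pi^*
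\text{ distinct}.
\]
This chain is longest, so $\ell(q_j)=j$ and $q_j\in M_j$ for $1\le j<k$. Put
$p_j=q_j+jv$ for $0\le j<k$, and $p_k=b$. Then $p_j\in\Xi_j$ for $1\le j<k$, and
\begin{equation}\label{eq:steps}
p_j-p_{j-1}=v-(q_{j-1}-q_j)\quad(j<k),\qquad
p_k-p_{k-1}=(r-t)\one-(q_{k-1}-q_k).
\end{equation}

{\bf The relays are real sensors.} Suppose that $p_j\in D_i$ for some $i<j<k$. By
\eqref{eq:Dk}, $\ell(q_j+(j-i)v)\ge i-1$. Applying \eqref{eq:mono} $2(j-i)$ times
gives $\ell(q_j)\ge i-1+4(j-i)>j$, a contradiction. So $p_j\notin U_{j-1}$, and
$p_j\in\Pi$ by the definition of $\Xi_j$.

{\bf The steps are links.} By \eqref{eq:tube} and \eqref{eq:steps}, it suffices to
show that all increments $q_{j-1}-q_j$ lie in $[0,w/2]^2$. Let $z=b-a$. The
rectangle $[u,a]$ has sides $A\ge B$ with $A-B=\eta:=|z_1-z_2|$. Put $s=\sqrt{AB}$.
Then $A\le s+\eta$, and $k\le C\max(s,\tau)$ by regularity.

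If $s\ge\tau$, Lemma~\ref{lem:chain} bounds the coordinates of the increments by
$C\tau(1+\eta/s)$. If $s<\tau$, they are at most $A\le\tau+\eta$. In either case
they are at most
\[
\delta=C_2\tau(1+\eta/k).
\]

In case (i), $u\le a$ gives $\|z\|_\infty\le kr$, so
$\eta\le\varepsilon kr=c_0wk/\tau$. Hence $\delta\le C_2\tau+C_2c_0w\le w/2$ when
$c_0$ is small and $C_0$ is large. This bound on $\delta$ also holds for $k=1$.

In case (ii), $[u,a_0]$ is a square of side $(A+B)/2$, and its chains have at most
$\ell(u)=k-1$ points. By regularity, $A+B\le C\max(k,\tau)$. If $k\ge\tau$, this
gives $\delta\le C\tau$. If $k<\tau$, the increments are at most $A\le C\tau$. Both
bounds are at most $w/2$ when $C_0$ is large.

So $h(S,b)\le H(b)$. This proves \eqref{eq:key} and the equality $h=g$. Finally,
\eqref{eq:path} follows from $q_j\in[u,a]$ and \eqref{eq:steps}. The proof of
Lemma~\ref{lem:key} is complete.

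%==========================================================
\section{Conclusion}

Near a corner direction of the detection region, and once \eqref{eq:corner}
holds, flooding a planar Poisson network is equivalent to peeling a Poisson
process into Hammersley lines. This determines the effective length of a hop and
the law of the remaining error. For regular polygons and two baselines, it also
determines the best accuracy that hop counts can provide, up to a constant
factor, and the radio range that attains it.

We have not treated directions outside the cone, average degrees between
$\log n$ and $\log^2n$, random link failures, or the disc. The regular polygons
with many sides suggest that, for the disc, the optimal range and error are both
$n^{-2/5}$ up to logarithmic factors. We leave this as a conjecture.

%==========================================================
\begin{thebibliography}{99}

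\bibitem{AJP} N. Antunes, G. Jacinto and A. Pacheco, ``On the minimum hop count
and connectivity in one-dimensional ad hoc wireless networks,''
\emph{Telecommunication Systems}, 2008.

\bibitem{ACPV} E. Arias-Castro, A. Channarond, B. Pelletier and N. Verzelen,
``On the estimation of latent distances using graph distances,''
arXiv:1804.10611.

\bibitem{BDJ99} J. Baik, P. Deift and K. Johansson, ``On the distribution of the
length of the longest increasing subsequence of random permutations,''
\emph{J. Amer. Math. Soc.} 12, 1999.

\bibitem{BR01} J. Baik and E. Rains, ``The asymptotics of monotone subsequences
of involutions,'' \emph{Duke Math. J.} 109, 2001.

\bibitem{BEG13} A.-L. Basdevant, N. Enriquez and L. Gerin, ``Distances in the
highly supercritical percolation cluster,'' \emph{Ann. Probab.} 41, 2013.

\bibitem{BG19} A.-L. Basdevant and L. Gerin, ``Longest increasing paths with
gaps,'' \emph{ALEA} 16, 2019.

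\bibitem{DDHM22} V. Dani, J. D\'iaz, T. Hayes and C. Moore, ``Reconstruction of
random geometric graphs: breaking the $\Omega(r)$ distortion barrier,''
arXiv:2107.14323.

\bibitem{DOV22} D. Dauvergne, J. Ortmann and B. Vir\'ag, ``The directed
landscape,'' \emph{Acta Math.} 229, 2022.

\bibitem{DV21} D. Dauvergne and B. Vir\'ag, ``The scaling limit of the longest
increasing subsequence,'' arXiv:2104.08210.

\bibitem{DZ26} D. Dauvergne and L. Zhang, ``Characterization of the directed
landscape from the KPZ fixed point,'' arXiv:2412.13032, version of December 2026.

\bibitem{DMPP16} J. D\'iaz, D. Mitsche, G. Perarnau and X. P\'erez-Gim\'enez,
``On the relation between graph distance and Euclidean distance in random
geometric graphs,'' \emph{Adv. Appl. Probab.} 48, 2016.

\bibitem{DRHZ06} S. Dulman, M. Rossi, P. Havinga and M. Zorzi, ``On the hop count
statistics for randomly deployed wireless sensor networks,''
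\emph{Int. J. Sensor Networks} 1, 2006.

\bibitem{EMY07} R. Ellis, J. Martin and C. Yan, ``Random geometric graph diameter
in the unit ball,'' \emph{Algorithmica} 47, 2007.

\bibitem{Ges90} I. Gessel, ``Symmetric functions and P-recursiveness,''
\emph{J. Combin. Theory Ser. A} 53, 1990.

\bibitem{Joh00} K. Johansson, ``Transversal fluctuations for increasing
subsequences on the plane,'' \emph{Probab. Theory Related Fields} 116, 2000.

\bibitem{KO11} A. Karbasi and S. Oh, ``Robust localization from incomplete local
information,'' arXiv:1110.3018.

\bibitem{KBD19} A. Kartun-Giles, M. Barthelemy and C. Dettmann, ``The shape of
shortest paths in random spatial networks,'' arXiv:1906.04314.

\bibitem{LKV26} X. Liu, R. Kooij and P. Van Mieghem, ``Where are the
shortest-path nodes in spatial networks?'' arXiv:2611.14152.

\bibitem{MZA10} G. Mao, Z. Zhang and B. D. O. Anderson, ``Probability of $k$-hop
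connection under random connection model,'' \emph{IEEE Commun. Lett.} 14, 2010.

\bibitem{NN03} D. Niculescu and B. Nath, ``DV based positioning in ad hoc
networks,'' \emph{Telecommunication Systems} 22, 2003.

\bibitem{SLR02} C. Savarese, K. Langendoen and J. Rabaey, ``Robust positioning
algorithms for distributed ad-hoc wireless sensor networks,''
\emph{USENIX Annual Technical Conference}, 2002.

\bibitem{Sep98} T. Sepp\"al\"ainen, ``Large deviations for increasing sequences on
the plane,'' \emph{Probab. Theory Related Fields} 112, 1998.

\bibitem{SRZ03} Y. Shang, W. Ruml, Y. Zhang and M. Fromherz, ``Localization from
mere connectivity,'' \emph{MobiHoc}, 2003.

\end{thebibliography}

%==========================================================
\appendices

\section{Longest Chains in a Poisson Process}

All processes here have unit intensity. For a rectangle $P$ of area $s^2$, $L(P)$
has the law of $L_s$. {\bf Gessel's formula} \cite{Ges90,BDJ99} states that
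\begin{equation}\label{eq:gessel}
\prob(L_s\le k)=e^{-s^2}\det\big[I_{i-j}(2s)\big]_{i,j=1}^k,\qquad k\ge0 .
\end{equation}
The {\bf Baik--Deift--Johansson theorem} \cite{BDJ99} states that, as
$s\to\infty$,
\begin{equation}\label{eq:BDJ}
\prob\big(L_s\le2s+xs^{1/3}\big)\to F_2(x).
\end{equation}
The function $F_2$ is continuous and takes values in $(0,1)$.

We use the following {\bf tail bound}. For all $s>0$ and $t\ge1$,
\begin{equation}\label{eq:tail}
\prob\big(|L_s-2s|>C(s^{1/3}t^{2/3}+t)\big)\le e^{-t}.
\end{equation}
It combines two known estimates. The first is
$\prob(L_s\le2s-ys^{1/3})\le Ce^{-cy^3}$ for $y>0$ \cite[Lemma 7.1]{BDJ99}. The
second is $\prob(L_s\ge xs)\le e^{-s\Phi(x)}$ for $x\ge2$, where
$\Phi(x)=2x\,{\rm arcosh}(x/2)-2\sqrt{x^2-4}$. This follows from the large
deviation rate in \cite{Sep98} and superadditivity. Note that
$\Phi(2+y)\ge c\min(y^{3/2},y)$.

By the theorem of {\bf Baik and Rains} \cite{BR01}, the length $L_s^{\triangle}$ of
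a longest chain in the triangle $\{z\ge0:z_1+z_2\le2s\}$ satisfies
\begin{equation}\label{eq:BR}
(L_s^{\triangle}-2s)/s^{1/3}\quad\text{converges in law as }s\to\infty .
\end{equation}

\section{The Directed Landscape}

The directed landscape $\cL$ is a random continuous function on $\R^4_\uparrow$
\cite{DOV22}. It follows from \cite[Corollary 10.7]{DOV22} that, almost surely,
\begin{equation}\label{eq:shape}
\cL(x,s;y,t)+\frac{(x-y)^2}{t-s}\to0\qquad\text{as }t-s\to0,
\end{equation}
uniformly on bounded sets.

Let $\gamma(x,t)=tT\one+xT^{2/3}(1,-1)$. {\bf Dauvergne and Vir\'ag}
\cite[Theorem 1.7 and (1.8)]{DV21} proved that, as $T\to\infty$,
\begin{equation}\label{eq:DV}
T^{-1/3}\Big(L\big([\gamma(x,s),\gamma(y,t)]\big)-2(t-s)T\Big)\to\cL(x,s;y,t)
\end{equation}
in law, uniformly on compact subsets of $\R^4_\uparrow$.

{\bf Dauvergne and Zhang} \cite[Theorem 1.1]{DZ26} proved that a random function
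$\mathcal M:\Q^4\cap\R^4_\uparrow\to\R$ is the restriction of a directed landscape
if it has the following three properties.
\begin{enumerate}
\item $\mathcal M(o;p)+\mathcal M(p;q)\le\mathcal M(o;q)$ for all rational points
$o,p,q$ with strictly increasing times.
\item For rational $s_1<\dots<s_k$, the functions
$\mathcal M(\cdot,s_i;\cdot,s_{i+1})$ are independent.
\item For rational $s<t$ and finitely many rational $x_i$ and $f_i$, the process
$y\mapsto\max_i(f_i+\mathcal M(x_i,s;y,t))$ on $\Q$ has the same law as
$y\mapsto\max_i(f_i+\cL(x_i,s;y,t))$.
\end{enumerate}

\end{document}
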